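# A short proof of convergence for transformation modes of variation of multivariate distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Modes of variation for random multivariate densities can be constructed by transforming the densities to a Hilbert space, computing principal components there and transforming back. Chen and Müller derived sliced Wasserstein convergence rates for the estimated modes. We give a short, self-contained proof of their theorem. Before the inverse transformation is applied, each population or estimated mode is a signed average of transformed densities, with total absolute weight bounded independently of the eigenvalue. This removes the need for uniform convergence of the mean, covariance and eigenfunction estimates. The argument also dispenses with the growth restriction on the number of modes and improves the rate when that number diverges.

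## 1 Introduction

A linear perturbation of a density need not be a density, which complicates principal component analysis for samples of distributions. Early work applied functional principal component analysis directly to the densities [9]. For univariate distributions, Petersen and Müller [10] instead transformed the densities to a Hilbert space and mapped the resulting modes of variation back. Chen and Müller [5] extended this approach to dimension $p$, using slicing and an inverse with regularization parameter $\tau$.

The main result of [5], its Theorem 1, concerns the largest sliced Wasserstein error among the first $K$ modes estimated from $n$ densities. It bounds this error by

$$
O_p\big(\tau^p n^{-1/2}\big)\quad\text{for fixed }K,\qquad
O_p\big(\tau^p A_K\,\sigma_K^{-1}n^{-1/2}\big)\quad\text{for }K\to\infty. \tag{1}
$$

Here $(\lambda_k,\gamma_k)$ are the eigenpairs of the transformed process, $\sigma_K$ is the smallest of the first $K$ eigenvalue spacings, and $A_K=\max_{k\le K}e^{6\|\gamma_k\|_\infty}\|\partial_s\gamma_k\|_\infty$. The second bound requires the growth condition $\sigma_K^{-1}\lambda_K^{-1}n^{-1/2}=O(1)$, labeled (S1) there.

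The difficulty is that the Lipschitz constant of the inverse transformation depends on the uniform norms of its arguments. Following the strategy of [10], the proof in [5] controls these norms by deriving uniform convergence rates for the mean, then the covariance, and then the eigenfunctions. The last passage divides by $\lambda_k$, which gives rise to (S1). A recent general treatment of that passage is [8], where inverse eigenvalues also appear. The proof in [5] further imports a concentration inequality for Vapnik–Chervonenkis classes [11], as well as density estimation rates and a comparison of metrics from [4]. We know of no other proof of the theorem.

Our aim is to replace this chain by one identity. If $X$ is the transformed density, $\nu$ its mean and $\xi_k$ its standardized $k$-th score, then

$$
\nu+\alpha\sqrt{\lambda_k}\,\gamma_k=E\big[(1+\alpha\xi_k)X\big],\qquad E|1+\alpha\xi_k|\le\sqrt{1+\alpha^2}. \tag{2}
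$$

Bounds on $X$ therefore pass to all modes at once. The identity also holds for the empirical distribution, so the estimated modes are bounded whether or not they are close to their targets. Only an $L^2$ perturbation estimate is then needed.

The ingredients have well-known antecedents. Identity (2) is a form of the duality between eigenfunctions and scores, used for estimation in [1, 9]. The perturbation step is the argument of Davis and Kahan [6]; see also [3, Lemma 4.3]. Our metric comparison is a sliced version of [7, Theorem 1.2], for which we give a direct proof by convexity. Density estimation is handled by the standard combination of Bernstein's inequality and a grid. The contribution is the use of (2) to bypass the uniform convergence theory. All steps are proved below from textbook facts, and no lemma of [4] or [5] is used.

## 2 Preliminaries

### 2.1 Multivariate Densities and Their Metric

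We write $d_2$ and $d_\infty$ for the $L^2$ and uniform distances. Unnumbered constants $c,C>0$ may change between occurrences and do not depend on $n,i,k,K$ or $\tau$. Assumptions carry the same labels as in [5]. Let $\mathcal F$ be a class of probability densities on $D\subset\mathbb R^p$.

**(D1)** $D$ is convex and compact.

**(F1)** There is a constant $M_0$ with $M_0^{-1}\le f\le M_0$ on $D$ for every $f\in\mathcal F$. The partial derivatives up to some order $\kappa\ge p+1$ are continuous and uniformly bounded.

Let $\Theta$ be the unit sphere of $\mathbb R^p$. For $\theta\in\Theta$, let $G_{j,\theta}$ be the distribution function of $\langle W,\theta\rangle$ when $W$ has density $f_j$. The sliced Wasserstein distance [2] is given by

$$
d_{SW}^2(f_1,f_2)=\int_\Theta\int_0^1\big(G_{1,\theta}^{-1}(s)-G_{2,\theta}^{-1}(s)\big)^2\,ds\,d\theta. \tag{3}
$$

### 2.2 Transformation Modes of Variation

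Let $\mathcal T=\Theta\times\mathcal S$, where $\mathcal S$ is a compact interval, and write $t=(\theta,s)$ for its points. A transformation $\Psi$ sends densities to functions on $\mathcal T$, and regularized inverses $\Psi_\tau^{-1}$ send continuous functions on $\mathcal T$ to $\mathcal F$. The conditions on these maps are listed in Appendix A.

For a random density $f\in\mathcal F$, let $X=\Psi(f)$ have mean $\nu$ and covariance $H$. We use the same symbol for a kernel and its integral operator. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with orthonormal eigenfunctions $\gamma_k$. The transformation modes of variation are

$$
m_k(\cdot,\alpha,\tau)=\Psi_\tau^{-1}(X_{k,\alpha}),\qquad X_{k,\alpha}=\nu+\alpha\sqrt{\lambda_k}\,\gamma_k. \tag{4}
$$

## 3 Estimation

Let $f_1,\dots,f_n$ be independent copies of $f$, and put $X_i=\Psi(f_i)$. Each $f_i$ is estimated from $N_i$ observations by the kernel estimator $\hat f_i$ of Appendix B. With $\tilde X_i=\Psi(\hat f_i)$, set

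$$
\hat\nu(t)=\frac1n\sum_{i=1}^n\tilde X_i(t),\qquad
\hat H(t,u)=\frac1n\sum_{i=1}^n\tilde X_i(t)\tilde X_i(u)-\hat\nu(t)\hat\nu(u). \tag{5}
$$

The ordered eigenpairs $(\hat\lambda_k,\hat\gamma_k)$ of $\hat H$ yield

$$
\hat m_k(\cdot,\alpha,\tau)=\Psi_\tau^{-1}(\hat X_{k,\alpha}),\qquad \hat X_{k,\alpha}=\hat\nu+\alpha\sqrt{\hat\lambda_k}\,\hat\gamma_k. \tag{6}
$$

## 4 Asymptotic Convergence

Define

$$
\sigma_k=\min_{1\le j\le k}(\lambda_j-\lambda_{j+1}),\qquad \rho_K=\max_{1\le k\le K}\frac{\sqrt{\lambda_k}}{\sigma_k}.
$$

We adopt the usual conventions that identify the modes, namely $\sigma_K>0$ and $\langle\hat\gamma_k,\gamma_k\rangle\ge0$. The smallest sample size $N(n)=\min_{i\le n}N_i$ satisfies the following condition.

**(E1)** For some $r>1+p/4$, $N(n)\ge cn^r$ for all large $n$.

**Theorem 1.** *Assume (D1), (F1), (T1), (T2), (T5) and (E1), and let the densities be estimated as in Appendix B, under (F1′) and (K1). Fix $\alpha_0>0$. For any sequences $\tau=\tau(n)$ and $K=K(n)$,*

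$$
\max_{1\le k\le K}\ \sup_{|\alpha|\le\alpha_0}d_{SW}\big(m_k(\cdot,\alpha,\tau),\hat m_k(\cdot,\alpha,\tau)\big)=O_p\big(\tau^p\rho_K\,n^{-1/2}\big). \tag{7}
$$

*In particular, the error is $O_p(\tau^pn^{-1/2})$ for fixed $K$ and $O_p(\tau^p\sigma_K^{-1}n^{-1/2})$ in general. The same bounds hold with $d_\infty$ in place of $d_{SW}$.*

This gives both assertions in (1). For the second, $A_K$ is nondecreasing, so it is eventually bounded away from zero unless it vanishes identically. That degenerate case is settled at the end of Appendix A. We do not need (S1), the approximation conditions (T3)–(T4), or the entropy condition (K2) of [5].

**Corollary 1.** *Under the assumptions of Theorem 1, if $\lambda_k=ce^{-\vartheta k}$ with $\vartheta>0$ and $K=\lfloor(\log n)/(4\vartheta)\rfloor$, the left side of (7) is $O_p(\tau^pn^{-3/8})$.*

In the same setting, Corollary 1 of [5] gives $O_p(\tau^pA_Kn^{-1/4})$.

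## 5 Conclusion and Limitations

Writing modes as signed averages keeps all of them in one set on which the inverse transformation is Lipschitz. Their convergence then reduces to $L^2$ convergence of two sample moments.

Like Theorem 1 of [5], the result is conditional on the assumptions about the transformation. Verifying these for a particular map is a separate question, and it requires care. For example, the uniform density on the unit disc has slices $2\pi^{-1}\sqrt{1-z^2}$, whose log quantile densities are unbounded. Thus (T2) fails there for the unmodified Radon log quantile density transformation. The results of [5] on truncated representations of individual densities concern a different estimator and are not treated here.

## References

[1] Michal Benko, Wolfgang Härdle, and Alois Kneip. Common functional principal components. *The Annals of Statistics*, 37(1):1–34, 2009.

[2] Nicolas Bonneel, Julien Rabin, Gabriel Peyré, and Hanspeter Pfister. Sliced and Radon Wasserstein barycenters of measures. *Journal of Mathematical Imaging and Vision*, 51(1):22–45, 2015.

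[3] Denis Bosq. *Linear Processes in Function Spaces: Theory and Applications*. Springer, 2000.

[4] Han Chen and Hans-Georg Müller. Sliced Wasserstein regression. *arXiv:2306.10601*, 2023.

[5] Han Chen and Hans-Georg Müller. Functional data analysis for multivariate distributions through Wasserstein slicing. In *Advances in Neural Information Processing Systems 38*, 2025.

[6] Chandler Davis and William M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[7] Nicolás García Trillos and Dejan Slepčev. On the rate of convergence of empirical measures in $\infty$-transportation distance. *arXiv:1407.1157*, 2014.

[8] Hajo Holzmann and Kevin Wilk. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. *arXiv:2607.01931*, 2026.

[9] Alois Kneip and Klaus J. Utikal. Inference for density families using functional principal component analysis. *Journal of the American Statistical Association*, 96(454):519–542, 2001.

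[10] Alexander Petersen and Hans-Georg Müller. Functional data analysis for density functions by transformation to a Hilbert space. *The Annals of Statistics*, 44(1):183–218, 2016.

[11] Alessandro Rinaldo and Larry Wasserman. Generalized density clustering. *The Annals of Statistics*, 38(5):2678–2722, 2010.

## A Additional Assumptions

Appendix A of [5] imposes five standing conditions, (T1)–(T5), on the transformation. We use only the following parts of them.

**(T1)** $d_\infty(\Psi(f_1),\Psi(f_2))\le C_1d_\infty(f_1,f_2)$.

**(T2)** For $f\in\mathcal F$, the functions $\Psi(f)$ and $\partial_s\Psi(f)$ are continuous and bounded in absolute value by $C_2$.

**(T5)** The maps $\Psi_\tau^{-1}$ take values in $\mathcal F$. If $\zeta_1$, $\zeta_2$ and $\partial_s\zeta_1$ are continuous, then

$$
d_\infty\big(\Psi_\tau^{-1}(\zeta_1),\Psi_\tau^{-1}(\zeta_2)\big)\le C\tau^p\big(1+\|\partial_s\zeta_1\|_\infty\big)\,e^{6\|\zeta_1\|_\infty+2d_\infty(\zeta_1,\zeta_2)}\,d_2(\zeta_1,\zeta_2).
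$$

Three remarks relate these conditions to the printed statement in [5].

First, the estimator evaluates $\Psi$ at $\hat f_i$. Accordingly, [5] treats $\hat f_i$ as belonging to the domain of $\Psi$ and applies (T1) to it. We need only that $\Psi(\hat f_i)$ is continuous and that (T1) holds for $(f_i,\hat f_i)$, whenever $d_\infty(f_i,\hat f_i)$ is below some fixed positive constant.

Second, the heading of Theorem 1 in [5] lists (T1)–(T4), but its condition (S1) and its proof also invoke the standing condition (T5). This is the only condition that controls how $\Psi_\tau^{-1}$ varies outside $\Psi(\mathcal F)$, so we list it explicitly.

Third, (T5) is printed in [5] in a stronger form, with $\|\partial_s\zeta_1\|_\infty$ in place of $1+\|\partial_s\zeta_1\|_\infty$. Taken literally at $\zeta_1=0$, that form makes $\Psi_\tau^{-1}$ constant, so the error vanishes and (1) holds even if $A_K\equiv0$. If one instead adds $1$ to the derivative norm in (T5), and correspondingly in $A_K$, then $A_K\ge1$. Theorem 1 therefore covers (1) under either reading.

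## B Random Distribution Estimation

We use the sampling model that defines the estimator in Appendix F of [5].

**(F1′)** Each $f_i$ is the normalized restriction $g_i/\int_Dg_i$ of a density $g_i$ to $D$. On a fixed $\epsilon$-neighborhood of $D$, the $g_i$ satisfy the bounds and smoothness conditions in (F1). Given $g_i$, the observations $W_{i1},\dots,W_{iN_i}$ are independent with density $g_i$.

**(K1)** The kernel $\mathcal K$ is a symmetric, continuously differentiable probability density with compact support.

For $x\in D$, put

$$
\check f_i(x)=\frac1{N_ih_i^p}\sum_{j=1}^{N_i}\mathcal K\Big(\frac{x-W_{ij}}{h_i}\Big),\qquad \hat f_i(x)=\frac{\check f_i(x)}{\int_D\check f_i}.
$$

The bandwidths satisfy $cN_i^{-1/(p+4)}\le h_i\le CN(n)^{-1/(p+4)}$. This includes the choice $h\asymp N^{-1/(p+4)}$ of [5], whether $N$ denotes the individual or the smallest sample size. Since the inequality for $r$ in (E1) is strict, one estimate accounts for the entire density estimation step.

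**Proposition 1.** *Under (D1), (F1′), (K1) and (E1), with probability tending to one,*

$$
\max_{1\le i\le n}d_\infty(\hat f_i,f_i)\le Cn^{-1/2}.
$$

## C Proofs

### C.1 Proof of Proposition 1

We use Bernstein's inequality: if $Z_1,\dots,Z_N$ are i.i.d. with $|Z_j-EZ_j|\le M$ and $\operatorname{Var}Z_j\le V$, their average satisfies

$$
P\big(|\bar Z-E\bar Z|>\eta\big)\le2\exp\Big(-\frac{N\eta^2}{2V+2M\eta/3}\Big).
$$

Let $n$ be large, condition on $g_i$, and write $h=h_i$ and $\beta=(p+4)/r<4$. By (E1) and the bandwidth conditions, $n\le Ch^{-\beta}$ and $N_ih^p\ge ch^{-4}$. In particular, $h^4=o(1/n)$ uniformly in $i$.

Taylor's formula and the symmetry of $\mathcal K$ give $|E\check f_i-g_i|\le Ch^2$ on $D$. For $x\in D$, the variables $h^{-p}\mathcal K((x-W_{ij})/h)$ have size and variance at most $Ch^{-p}$. Hence

$$
P\big(|\check f_i(x)-E\check f_i(x)|>n^{-1/2}\big)\le2e^{-cN_ih^p/n}\le2e^{-ch^{\beta-4}}.
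$$

Apply this at the points of an $h^{p+3}$-net of $D$ of size at most $Ch^{-p(p+3)}$. The function $\check f_i-g_i$ is $Ch^{-p-1}$-Lipschitz, so passing from the net to $D$ costs at most $Ch^2$. Thus

$$
\sup_D|\check f_i-g_i|\le n^{-1/2}+Ch^2\le2n^{-1/2},
$$

except with probability at most $Ch^{-p(p+3)}e^{-ch^{\beta-4}}\le Ch^4=o(1/n)$. This bound is uniform in $g_i$, so a union bound gives the estimate for all $i\le n$ with probability tending to one. Since $g_i\le M_0$ and $\int_Dg_i\ge|D|/M_0$, normalizing changes the error by at most a constant factor. $\square$

### C.2 Proof of Theorem 1

**Lemma 1.** *Let $Y$ be a random continuous function on $\mathcal T$ with $\|Y\|_\infty\le M$, and let $(\lambda,\gamma)$ be an eigenpair of its covariance operator with $\|\gamma\|_2=1$. Then $Y_\alpha=EY+\alpha\sqrt\lambda\,\gamma$ is continuous and*

$$
\|Y_\alpha\|_\infty\le M\sqrt{1+\alpha^2}.
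$$

*If $\partial_sY$ is also continuous and bounded by $M$, the same conclusions hold for $\partial_sY_\alpha$.*

*Proof of Lemma 1.* Put $\xi=\lambda^{-1/2}\langle Y-EY,\gamma\rangle$ if $\lambda>0$, and $\xi=0$ otherwise. Then $E\xi=0$ and $E\xi^2\le1$, and the eigenvalue equation reads $E[\xi Y]=\sqrt\lambda\,\gamma$. Therefore

$$
Y_\alpha=E\big[(1+\alpha\xi)Y\big],\qquad E|1+\alpha\xi|\le\big(E(1+\alpha\xi)^2\big)^{1/2}\le\sqrt{1+\alpha^2}.
$$

This gives the bound. Dominated convergence gives continuity and permits differentiation under the expectation. $\square$

**Lemma 2.** *If $\|\hat H-H\|_{\mathrm{op}}\le\Delta$ and $\sigma_k>0$, then*

$$
\Big\|\sqrt{\hat\lambda_k}\,\hat\gamma_k-\sqrt{\lambda_k}\,\gamma_k\Big\|_2\le\frac{4\sqrt{\lambda_k}}{\sigma_k}\,\Delta.
$$

*Proof of Lemma 2.* Weyl's inequality states that corresponding ordered eigenvalues of two compact positive semidefinite operators differ by at most the operator norm of their difference. Thus $|\hat\lambda_k-\lambda_k|\le\Delta$.

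Write $\hat\gamma_k=a\gamma_k+w$ with $0\le a\le1$ and $w\perp\gamma_k$. On $\gamma_k^\perp$, the spectrum of $H$ is at distance at least $\sigma_k$ from $\lambda_k$. Hence

$$
\sigma_k\|w\|_2\le\|(H-\lambda_k)\hat\gamma_k\|_2=\|(H-\hat H)\hat\gamma_k+(\hat\lambda_k-\lambda_k)\hat\gamma_k\|_2\le2\Delta.
$$

Also $\|\hat\gamma_k-\gamma_k\|_2^2=2(1-a)\le2(1-a^2)=2\|w\|_2^2$. The norm in the lemma is therefore at most

$$
\Big|\sqrt{\hat\lambda_k}-\sqrt{\lambda_k}\Big|+\sqrt{\lambda_k}\,\|\hat\gamma_k-\gamma_k\|_2\le\frac{\Delta}{\sqrt{\lambda_k}}+\frac{2\sqrt{2\lambda_k}\,\Delta}{\sigma_k}.
$$

The claim follows from $\sigma_k\le\lambda_k$ and $1+2\sqrt2<4$. $\square$

**Lemma 3.** *Under (D1), any two densities $f_1,f_2\ge M_0^{-1}$ on $D$ satisfy $d_{SW}(f_1,f_2)\le Cd_\infty(f_1,f_2)$, where $C$ depends only on $p$, $M_0$ and $D$.*

*Proof of Lemma 3.* Fix $\theta$, and write $G_j=G_{j,\theta}$ and $\delta=d_\infty(f_1,f_2)$. Let $[a,b]$ be the range of $\langle x,\theta\rangle$ over $D$. Let $v(z)$ be the $(p-1)$-dimensional volume of the section $D_z=\{x\in D:\langle x,\theta\rangle=z\}$. Since $D$ is convex and has positive volume, $v>0$ on $(a,b)$.

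Suppose $a\le y\le z\le(a+b)/2$. By convexity, contraction toward a point of $D_b$ with ratio $(b-z)/(b-y)\in[1/2,1]$ maps $D_y$ into $D_z$. Thus $v(y)\le2^{p-1}v(z)$. Since $|G_1(z)-G_2(z)|\le\delta\int_a^zv$, we obtain

$$
|G_1(z)-G_2(z)|\le2^{p-1}(b-a)\,\delta\,v(z). \tag{8}
$$

The same argument from the other endpoint, applied to $1-G_j$, proves (8) on the other half of $[a,b]$.

Fix $s\in(0,1)$ and put $z_j=G_j^{-1}(s)$. If these differ, we may assume $z_1<z_2$. For $z\in[z_1,z_2]$,

$$
G_1(z)-G_2(z)=\big(G_1(z)-G_1(z_1)\big)+\big(G_2(z_2)-G_2(z)\big)\ge M_0^{-1}\int_{z_1}^{z_2}v.
$$

Combine this with (8), integrate over $z\in[z_1,z_2]$, and cancel $\int_{z_1}^{z_2}v>0$. This gives $z_2-z_1\le2^{p-1}M_0\operatorname{diam}(D)\,\delta$, and the lemma follows from (3). $\square$

*Proof of Theorem 1.* Let $n$ be large and work on the event of Proposition 1, whose probability tends to one. By (T1) and (T2),

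$$
\max_i\|\tilde X_i-X_i\|_\infty\le Cn^{-1/2},\qquad \max_i\|\tilde X_i\|_\infty\le C_2+1. \tag{9}
$$

The averages $n^{-1}\sum_iX_i(t)$ and $n^{-1}\sum_iX_i(t)X_i(u)$ have pointwise variances at most $C/n$. By Fubini's theorem and Markov's inequality, they are within $O_p(n^{-1/2})$ of their expectations in $L^2$. By (9), replacing $X_i$ with $\tilde X_i$ changes them by at most $Cn^{-1/2}$. Since $\nu$ and $\hat\nu$ are bounded, (5) gives

$$
\Delta:=d_2(\hat\nu,\nu)+d_2(\hat H,H)=O_p(n^{-1/2}). \tag{10}
$$

The norm of an integral operator is at most the $L^2$ norm of its kernel. Lemma 2 therefore yields, for all $k\le K$ and $|\alpha|\le\alpha_0$,

$$
d_2(X_{k,\alpha},\hat X_{k,\alpha})\le(1+4\alpha_0\rho_K)\,\Delta\le C\rho_K\Delta, \tag{11}
$$

where the last step uses $\rho_K\ge\lambda_1^{-1/2}$.

Now apply Lemma 1 twice: to the law of $X$, and to the empirical distribution of $\tilde X_1,\dots,\tilde X_n$, whose mean and covariance are exactly $\hat\nu$ and $\hat H$. With $B=(C_2+1)\sqrt{1+\alpha_0^2}$, we obtain for every $k$ and all $|\alpha|\le\alpha_0$

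$$
\|X_{k,\alpha}\|_\infty\le B,\qquad\|\partial_sX_{k,\alpha}\|_\infty\le B,\qquad\|\hat X_{k,\alpha}\|_\infty\le B,
$$

and all three functions are continuous. Both $m_k$ and $\hat m_k$ belong to $\mathcal F$. Hence Lemma 3, condition (T5) with $\zeta_1=X_{k,\alpha}$ and $\zeta_2=\hat X_{k,\alpha}$, and (11) give

$$
d_{SW}(m_k,\hat m_k)\le C\,d_\infty(m_k,\hat m_k)\le C\tau^p(1+B)e^{10B}\rho_K\,\Delta,
$$

simultaneously for all $k\le K$ and $|\alpha|\le\alpha_0$. By (10), this proves (7) in both metrics. The two stated special cases follow from $\rho_K\le\sqrt{\lambda_1}/\sigma_K$. $\square$

### C.3 Proof of Corollary 1

Here $\sigma_k=(1-e^{-\vartheta})\lambda_k$, so $\rho_K\le Ce^{\vartheta K/2}\le Cn^{1/8}$. Substituting this into (7) gives the result. $\square$
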